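# Convergent Reinforcement Learning beyond Value Function Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study reinforcement learning algorithms that refit the value function after every update, using a fixed sup-norm non-expansion that reads finitely many basis points. Szepesvári (2001) proved almost sure convergence to the fixed point of approximate value iteration when the fit interpolates. We determine how far this hypothesis can be weakened for update schemes with stationary ergodic data, bounded rewards and learning rates of order $1/t$. The conclusion holds for all schemes with equal effective learning rates if and only if the fit is idempotent with convex level sets. It holds for all schemes if and only if the fit is idempotent and its level sets are boxes. For monotone fits on finite spaces, the box condition is also exact for Q-learning under arbitrary infinite exploration. A three-action example shows that monotonicity cannot be dropped.

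## 1. Introduction

Value iteration remains convergent when each backup is followed by a fitting step, provided that this step is a non-expansion in the supremum norm (Gordon, 1995; Tsitsiklis & Van Roy, 1996). If $T$ is the discounted backup operator and $\mathcal G$ is the fitting operator, then $\mathcal GT$ is a contraction. Nothing else needs to be known about $\mathcal G$, which may be nonlinear.

In (Szepesvári, 2001) this principle was carried over to learning. The exact backup is replaced by a small random update $\mathcal T_t$, as in Q-learning, and the result is refitted at once:

$$Q_{t+1}=\mathcal G\mathcal T_t(Q_t,Q_t). \tag{1}$$

This is the RLI algorithm. It converges almost surely to the fixed point of the fitted, averaged backup, even in uncountable spaces. The proof needs one more hypothesis, which is kept in (Szepesvári & Smart, 2004): $\mathcal G$ must interpolate at its basis points. This excludes averaging, regression under shape constraints, and approximators that decide from the values which points to keep.

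Other work avoids interpolation in particular ways. One may store a separate coefficient vector that is never refitted, as in (Wang, 2026) for positive linear architectures. This changes the algorithm, since (1) stores only the fitted function. Euclidean projections onto convex sets are treated by constrained stochastic approximation (Kushner & Yin, 2003), and more general maps are treated under smoothness assumptions in (Mathkar & Borkar, 2016). In (Kunnumkal & Topaloglu, 2010) and (Jiang & Powell, 2015), specific corrections restore monotonicity after each update when the true values are monotone. To our knowledge, no earlier result says which non-expansions can be used in (1).

We show that the answer depends on the shape of the *level sets* of $\mathcal G$, the sets of inputs that receive the same fit. For a fixed non-expansion that reads finitely many points, and bounded rewards, the conditions are as follows.

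| Convergence to the fixed point is required for | Necessary and sufficient condition |
|---|---|
| all stationary ergodic schemes with equal effective learning rates of order $1/t$ | $\mathcal G^2=\mathcal G$, convex level sets |
| all stationary ergodic schemes with learning rates of order $1/t$ | $\mathcal G^2=\mathcal G$, level sets are boxes |
| Q-learning on a finite space with any infinite exploration and Robbins–Monro rates, $\mathcal G$ monotone | $\mathcal G^2=\mathcal G$, level sets are boxes |

Among linear approximators, the box condition is just interpolation at a subset of the basis points. Among nonlinear ones it admits much more, including concave and Lipschitz envelopes and adaptive representations that use exponentially fewer parameters than interpolation on some function classes.

We also give examples showing that the last row fails without monotonicity, and that no convergence rate holds throughout the enlarged class. Finally, under extra assumptions on mixing and on which points are updated together, every semialgebraic non-expansion with a fixed point gives convergence, though possibly to a different limit.

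Section 2 sets up the notation and proves the geometric fact on which the analysis rests. Section 3 rewrites the algorithm in finite dimensions. Section 4 contains the results, and Section 5 lists what remains open.

## 2. Definitions

### 2.1 MDPs

Let $\mathcal X$ be the state space, $\mathcal A$ a finite action set, and $\mathcal Z=\mathcal X\times\mathcal A$. The discount factor $0<\gamma<1$ is fixed, and rewards are bounded. We write $B(\mathcal Z)$ for the bounded measurable functions, $T$ for the optimal backup operator on $B(\mathcal Z)$, and $Q^*$ for its fixed point.

The norm $\|\cdot\|$ is always the supremum norm. The unit vectors of $\mathbb R^n$ are $e_i$, and $u\circ v$ is the componentwise product.

### 2.2 Non-expansive Function Approximation

Fix distinct basis points $z_1,\dots,z_n$ and let $(\mathcal PQ)_i=Q(z_i)$. Let $\mathcal E:\mathbb R^n\to B(\mathcal Z)$ be any non-expansion. Throughout,

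$$\mathcal G=\mathcal E\mathcal P,\qquad \Gamma=\mathcal P\mathcal E .$$

Interpolation means $\Gamma=\mathrm{id}$, and we do not assume it. If $\mathcal Z$ is finite and every pair is a basis point, then $\mathcal G=\Gamma$ is an arbitrary non-expansion of $\mathbb R^n$.

We call $\mathcal G$ a *retraction* if $\mathcal G^2=\mathcal G$, or equivalently $\mathcal E\Gamma=\mathcal E$. In that case $\Gamma^2=\Gamma$, the range $S$ of $\Gamma$ is closed, and $\Gamma$ and $\mathcal E$ have the same level sets. The level set of $y\in S$ is $y+N(y)$, where

$$N(y)=\{v:\Gamma(y+v)=y\}$$

is the set of residuals that the fit discards at $y$. A *box retraction* is a retraction whose level sets are products of intervals. For interpolation, $N(y)=\{0\}$.

**Proposition 2.1.** *Let $\mathcal G$ be a retraction with convex level sets.*

*(i) Every $N(y)$ is a convex cone, and $\{(y,v):y\in S,\ v\in N(y)\}$ is closed.*

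*(ii) For distinct $y,y'\in S$ there is a vector $\ell$ with $\sum_i|\ell_i|=1$ such that*

$$\ell\cdot(y-y')=\|y-y'\|,\qquad \ell\cdot v\ge0\ \text{ on }N(y),\qquad \ell\cdot v\le 0\ \text{ on }N(y').$$

*Proof.* (i) Closedness follows from the continuity of $\Gamma$. Let $v\in N(y)$ and $x=y+v$. The contraction $w\mapsto x+(x-\Gamma w)/2$ has a fixed point $w$, for which $x=(2w+\Gamma w)/3$. The points $w$ and $\Gamma w$ lie in one level set, so $x$ lies in it too. Hence $\Gamma w=y$ and $w=y+3v/2$. Thus $N(y)$ is closed under multiplication by $3/2$. It is convex and contains $0$, so it is a cone.

(ii) Let $\rho=\|y-y'\|$. Since $\Gamma$ is a non-expansion, the convex set $y-y'+N(y)-N(y')$ misses the open ball of radius $\rho$ about $0$. Separating the two sets gives $\ell$ with $\sum_i|\ell_i|=1$ and

$$\ell\cdot(y-y'+v-v')\ge\rho\qquad\text{for all }v\in N(y),\ v'\in N(y').$$

Taking $v=v'=0$ gives $\ell\cdot(y-y')=\rho$. The other two claims follow. □

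In a box retraction, therefore, $N(y)=\prod_iN_i(y)$, where each $N_i(y)$ is $\{0\}$, a closed half-line with endpoint $0$, or $\mathbb R$.

The fixed-point device in (i) comes from the theory of Chebyshev sets (Vlasov, 1973). Part (ii) resembles the variational inequality for non-expansive retractions in smooth spaces (Bruck, 1973). Here convexity of the level sets takes the place of smoothness of the norm.

### 2.3 Asynchronous Update Schemes

We use the operator notation of (Szepesvári & Littman, 1999). A *scheme* is driven by a stationary ergodic sequence $\xi_t$. For each $i$, a sample $\xi$ determines a weight $s_i(\xi)\in[0,1]$, a bounded reward $R_i(\xi)$ and a next state $X_i'(\xi)$. We assume $\mathbb Es_i>0$. The learning rates $\alpha_{t,i}\in[0,1]$ satisfy $t\alpha_{t,i}\to c_i$ w.p.1, for constants $0<c_i<\infty$. Put

$$Y_i(Q,\xi)=R_i(\xi)+\gamma\max_aQ(X_i'(\xi),a),$$

$$[\mathcal T_t(Q,Q')](z_i)=\big(1-\alpha_{t,i}s_i(\xi_t)\big)Q(z_i)+\alpha_{t,i}s_i(\xi_t)\,Y_i(Q',\xi_t).$$

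Values away from the basis points play no role in (1). The *effective learning rate* of point $i$ is $d_i=c_i\mathbb Es_i$. The scheme is *balanced* if $d_1=\dots=d_n$.

The averaged backup $H:B(\mathcal Z)\to\mathbb R^n$ is

$$(HQ)_i=\mathbb E[s_i(\xi)Y_i(Q,\xi)]\,/\,\mathbb Es_i .$$

The map $\mathcal EH$ is a $\gamma$-contraction. Its fixed point $\hat Q^*$ is the limit identified in (Szepesvári, 2001) for interpolative $\mathcal G$. Three kinds of schemes will concern us.

* *Multi-state Q-learning*, from Section 4.3 of that paper, uses one observed transition for all $i$. The weights $s_i$ are spatial smoothing factors.
* *Plain Q-learning* takes $s_i$ to be the indicator that $z_i$ is the current pair. It is balanced when the rates are reciprocal visit counts, and in general unbalanced with the common rate $1/(t+1)$.
* *Monte-Carlo value iteration* simulates a transition from every basis point, with a common weight and rate. The samples at different points may be dependent. This scheme is balanced.

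In the last two cases $H=\mathcal PT$, so $\hat Q^*$ is the fixed point of $\mathcal GT$.

## 3. The RLI Algorithm without Interpolation

For $t\ge1$ we have $Q_t=\mathcal Eu_t$, where $u_t$ is the vector handed to the approximator. Then (1) becomes

$$u_{t+1}=\Gamma u_t+\alpha_t\circ f(u_t,\xi_t),\qquad f_i(u,\xi)=s_i(\xi)\big(Y_i(\mathcal Eu,\xi)-(\Gamma u)_i\big). \tag{2}$$

Each step is a non-expansion in $u_t$, and $f$ is $2$-Lipschitz in $u$.

If $\mathcal G$ has a fixed point $Q^\circ$, the iterates are bounded. Indeed, let $C$ bound all the numbers $|Y_i(Q^\circ,\xi)-Q^\circ(z_i)|$. Then every ball about $\mathcal PQ^\circ$ of radius at least $C/(1-\gamma)$ is invariant under (2).

When $\mathcal G$ is a retraction, put $\theta_t=\mathcal PQ_t\in S$. Then $Q_t=\mathcal E\theta_t$ and

$$\theta_{t+1}=\Gamma\big(\theta_t+\alpha_t\circ f(\theta_t,\xi_t)\big). \tag{3}$$

Interpolation removes $\Gamma$ from (3), which allows the noise to be averaged one component at a time. Without interpolation, $\Gamma$ acts on every noisy increment before any averaging has taken place.

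## 4. Results

### 4.1 Convergence Analysis

Let $\mathcal G$ be a retraction with convex level sets, and fix a scheme. For $\theta\in S$ define the mean drift

$$b(\theta)=c\circ\mathbb Ef(\theta,\xi)=d\circ(H\mathcal E\theta-\theta).$$

For $0<\tau\le1/\max_id_i$, the map $\theta\mapsto\Gamma(\theta+\tau b(\theta))$ is a contraction of $S$. Since each $N(\theta)$ is a cone, its fixed point $\bar\theta$ is the unique point of $S$ with

$$b(\bar\theta)\in N(\bar\theta). \tag{4}$$

Let $y,y',\ell$ be as in Proposition 2.1(ii). The equality there forces $\ell_i(y_i-y_i')=|\ell_i|\,\|y-y'\|$ for every $i$. Since $H\mathcal E$ is a $\gamma$-contraction,

$$\ell\cdot\big(b(y)-b(y')\big)\le-(1-\gamma)\|y-y'\|\sum_id_i|\ell_i| . \tag{5}$$

Apply the ergodic theorem to $f(\theta,\xi_t)$ for $\theta$ in a countable dense subset of $S$. The Lipschitz property and summation by parts show that w.p.1, simultaneously for all $\theta\in S$ and $0<\lambda<1$,

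$$\sum_{\lambda k\le t<k}\alpha_t\circ f(\theta,\xi_t)\longrightarrow\log(1/\lambda)\,b(\theta)\qquad(k\to\infty). \tag{6}$$

Fix a sample path on which (6) holds and $t\alpha_t\to c$. Suppose that $\rho=\limsup_t\|\theta_t-\bar\theta\|$ is positive. Choose times $t_k\to\infty$ with $\theta_{t_k}\to y$ and $\|y-\bar\theta\|=\rho$. We show that somewhat before $t_k$ the error must have been larger still.

Take $\ell$ from Proposition 2.1(ii) for the pair $y,\bar\theta$. By (4), $\ell\cdot b(\bar\theta)\le0$. Hence (5) gives $\ell\cdot b(y)=-2\delta$ for some $\delta>0$.

Write (3) as

$$\theta_{t+1}=\theta_t+\Delta_t-v_t,\qquad \Delta_t=\alpha_t\circ f(\theta_t,\xi_t),\qquad v_t\in N(\theta_{t+1}).$$

There is a constant $C$ with $\|\Delta_t\|\le C/t$. Since $\Gamma\theta_t=\theta_t$, we also have $\|\theta_{t+1}-\theta_t\|\le C/t$, and so $\|v_t\|\le2C/t$.

For any $\epsilon>0$, all $y'\in S$ close enough to $y$ satisfy $\ell\cdot v\ge-\epsilon\|v\|$ on $N(y')$. Otherwise, normalizing and passing to a limit with Proposition 2.1(i) would give $v\in N(y)$ with $\ell\cdot v\le-\epsilon$. Together with the Lipschitz property of $f$, this yields a ball $U$ about $y$ such that

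$$\ell\cdot(\theta_{t+1}-\theta_t)\le\ell\cdot\big(\alpha_t\circ f(y,\xi_t)\big)+\delta/t\qquad\text{whenever }\theta_t,\theta_{t+1}\in U. \tag{7}$$

Choose $\lambda<1$ so that $C\log(1/\lambda)$ is less than the radius of $U$. For large $k$, all $\theta_t$ with $\lambda t_k\le t\le t_k$ lie in $U$. Summing (7) over this window and using (6) gives

$$\liminf_k\ \ell\cdot\big(\theta_{\lceil\lambda t_k\rceil}-\bar\theta\big)\ge\rho+\delta\log(1/\lambda).$$

This contradicts the definition of $\rho$. We have proved the following.

**Proposition 4.1.** *If $\mathcal G$ is a retraction with convex level sets, then for every scheme and every $Q_0$, the iterates $Q_t$ converge uniformly w.p.1 to $\mathcal E\bar\theta$, where $\bar\theta$ solves (4).*

### 4.2 Necessary Conditions

We now test an arbitrary non-expansion $\mathcal G=\mathcal E\mathcal P$ on two families of problems. In both, the next states $X_t'$ are independent and uniform on the states that occur in the basis points, and $X'_t$ is used for every $i$.

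* Family I is Monte-Carlo value iteration with rate $1/(t+1)$. Here we put $\chi_{t,i}=1$.
* Family II is Q-learning along the trajectory $X_{t+1}=X'_t$, with uniformly random actions. Here $\chi_{t,i}$ indicates that $z_i$ is visited at time $t$. The rates follow any one admissible rule that depends only on the pairs visited, such as reciprocal visit counts.

A test problem is specified by a function $Q^\circ$, a vector $\sigma\in(0,1]^n$, and bounded i.i.d. vectors $W_t$ independent of the states and actions. In Family I all $\sigma_i$ must be equal. The weights are $\sigma_i\chi_{t,i}$, and the reward at $z_i$ is

$$Q^\circ(z_i)+W_{t,i}-\gamma\max_aQ^\circ(X_t',a).$$

Other rewards are zero. With $y=\mathcal PQ^\circ$, the target at $z_i$ is

$$y_i+W_{t,i}+g_t(Q),$$

where $g_t$ is $\gamma$-Lipschitz and $g_t(Q^\circ)=0$. In particular $HQ^\circ=y+\mathbb EW$, so

$$\hat Q^*=Q^\circ\iff\mathcal E(y+\mathbb EW)=Q^\circ . \tag{8}$$

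Assume that $Q_t\to\hat Q^*$ w.p.1, from every $Q_0$, in all test problems of one of the families.

*Step 1: $\mathcal G$ is a retraction.* Given $u\in\mathbb R^n$, take $Q^\circ=\mathcal Eu$ and $W_t=u-\mathcal PQ^\circ$. By (8), $Q_t\to\mathcal Eu$. The learning rates vanish, so also $Q_{t+1}=\mathcal E(\mathcal PQ_t+o(1))\to\mathcal G\mathcal Eu$. Hence $\mathcal G\mathcal E=\mathcal E$.

From now on take $Q^\circ=\mathcal Ey$ with $y\in S$, and write $g_t(\theta)$ for $g_t(\mathcal E\theta)$. By (8), the limit of $\theta_t$ equals $y$ exactly when $\mathbb EW\in N(y)$.

*Step 2: if $v\in N(y)$, then $\sigma\circ v\in N(y)$ for every permitted $\sigma$.* Let $B_t\in\{0,1\}$ be independent fair coins. We compare two problems driven by the same randomness. The first has weight vector $\sigma$ and $W_t=2B_tv$. The second has weight vector $(1,\dots,1)$ and $W_t=2B_t\,\sigma\circ v$.

Let $\theta^k$ and $\phi^k$ be the runs of the two problems started from $y$ at time $k$. By assumption $\theta^0_t\to y$. Since each step is a non-expansion,

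$$M_k:=\sup_{t\ge k}\|\theta^k_t-y\|\le2\sup_{t\ge k}\|\theta^0_t-y\|\longrightarrow0\quad\text{w.p.1}.$$

Abbreviate $\theta=\theta_t^k$, $\phi=\phi_t^k$ and $a=\alpha_{t,i}\chi_{t,i}$. The $i$th components of the two arguments of $\Gamma$ in (3) differ by

$$(1-a)(\phi_i-\theta_i)+a\big(g_t(\phi)-g_t(\theta)\big)+a(1-\sigma_i)\big(g_t(\theta)-\theta_i+y_i\big).$$

In absolute value this is at most $(1-a(1-\gamma))\|\phi-\theta\|+2aM_k$. Induction gives $\|\phi_t^k-\theta_t^k\|\le2M_k/(1-\gamma)$, and therefore

$$\sup_{t\ge k}\|\phi^k_t-y\|\le3M_k/(1-\gamma). \tag{9}$$

Let $y'$ be the deterministic limit of $\phi^0$. On the event $B_0=\dots=B_{k-1}=0$, the run $\phi^0$ stays at $y$ until time $k$ and then coincides with $\phi^k$. This event has positive probability and is independent of $\phi^k$. Hence $\phi^k_t\to y'$ w.p.1 for every $k$. Letting $k\to\infty$ in (9) gives $y'=y$, so $\sigma\circ v\in N(y)$.

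*Step 3 for Family I: $N(y)$ is convex.* Let $v,v'\in N(y)$. Take unit weights, and let $W_t$ equal $v$ with probability $p$ and $v'$ otherwise. By Step 2, $\Gamma(y+W_t/(t+1))=y$, so the run started at $y$ never moves. Its limit is $y$, which gives $pv+(1-p)v'\in N(y)$.

*Step 3 for Family II: $N(y)$ is a box.* Since $N(y)$ is closed, Step 2 extends to all $\sigma\in[0,1]^n$. Thus the projection $N_i$ of $N(y)$ to the $i$th axis is an interval containing $0$, and $ae_i\in N(y)$ for all $a\in N_i$. Let $v\in\prod_iN_i$, and take unit weights and $W_t=v$. From $y$, an update of $z_i$ produces $\Gamma(y+\alpha_{t,i}v_ie_i)=y$. Again the run never moves, so $v\in N(y)$.

### 4.3 The Main Theorem

**Theorem 4.2.** *Let $\mathcal G=\mathcal E\mathcal P$ be a non-expansion, and let schemes be as in Section 2.3.*

*(a) Algorithm (1) converges to $\hat Q^*$ w.p.1 for every balanced scheme and every $Q_0$ if and only if $\mathcal G$ is a retraction with convex level sets.*

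*(b) It converges to $\hat Q^*$ w.p.1 for every scheme and every $Q_0$ if and only if $\mathcal G$ is a box retraction.*

*If the condition in (a) or (b) fails, there is a counterexample in Family I or Family II, respectively.*

*Proof.* Necessity was shown in Section 4.2. For sufficiency, put $\theta^*=\mathcal P\hat Q^*$. Then $\hat Q^*=\mathcal E\theta^*$ and $\Gamma H\hat Q^*=\theta^*$, so $H\hat Q^*-\theta^*\in N(\theta^*)$. Componentwise multiplication by $d$ preserves the cone $N(\theta^*)$ if all $d_i$ are equal, and also if the cone is a box. In either case $\theta^*$ solves (4), and Proposition 4.1 applies. □

If $\mathcal E$ is linear, its level sets are translates of its kernel. Condition (a) then says that $\mathcal G$ is a projection. Condition (b) says in addition that the kernel is spanned by unit vectors $e_j$, $j\in J$. In that case $\mathcal E$ ignores the points in $J$, and it interpolates at all other points because $\Gamma u-u$ lies in the kernel. So for linear approximators, a guarantee covering all smoothing factors requires interpolation.

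Least-squares isotonic regression separates the two conditions. It is monotone and commutes with adding constants, so it is a non-expansion. Its level sets are translated normal cones, so it satisfies (a). It fails (b) already on two points, where $(1,-1)\in N(0)$ but $(1,0)\notin N(0)$.

When only (a) holds, the limit may depend on the effective rates. The usual performance bound survives nevertheless.

**Theorem 4.3.** *Let $\mathcal G$ be a retraction with convex level sets. For any scheme with $H=\mathcal PT$, balanced or not, the limit $Q_\infty$ satisfies*

$$\|Q_\infty-Q^*\|\le\frac{2\inf_u\|\mathcal Eu-Q^*\|}{1-\gamma}.$$

*Proof.* Fix $u$ and put $y=\Gamma u$ and $\epsilon=\|\mathcal Eu-Q^*\|$. Then $\mathcal Ey=\mathcal Eu$ and $\|H\mathcal Ey-y\|\le(1+\gamma)\epsilon$. If $\bar\theta\ne y$, take $\ell$ for the pair $\bar\theta,y$. By (4) and (5),

$$0\le\ell\cdot b(\bar\theta)\le\big((1+\gamma)\epsilon-(1-\gamma)\|\bar\theta-y\|\big)\sum_id_i|\ell_i| .$$

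Hence $\|Q_\infty-Q^*\|\le\|\bar\theta-y\|+\epsilon\le2\epsilon/(1-\gamma)$. □

### 4.4 Q-learning with Arbitrary Exploration

Let $\mathcal Z$ be finite and let every pair be a basis point, so that $\mathcal G=\Gamma$. We now drop stationarity. By *arbitrary exploration* we mean plain Q-learning in which the actions and the rates $\alpha_{t,i}\in[0,1]$ may depend on the past in any way. The rate is zero except at the current pair, and w.p.1

$$\sum_t\alpha_{t,i}=\infty,\qquad\sum_t\alpha_{t,i}^2<\infty\qquad\text{for all }i.$$

We call $\mathcal G$ *monotone* if $x\le x'$ implies $\mathcal Gx\le\mathcal Gx'$.

**Theorem 4.4.** *Let $\mathcal G$ be a monotone non-expansion on a finite space. Algorithm (1) converges w.p.1 to the fixed point of $\mathcal GT$ for every MDP, every $Q_0$ and arbitrary exploration if and only if $\mathcal G$ is a box retraction.*

*Proof.* Necessity follows from Family II, with the weights absorbed into the rates.

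For sufficiency, let $\theta^*=\Gamma T\theta^*$ and define the closed sets $L_i=\{y\in S:-e_i\in N(y)\}$. The box property gives

$$\Gamma x\notin L_i\ \Longrightarrow\ (\Gamma x)_i\le x_i . \tag{10}$$

The target at $z_i$ is $(T\theta_t)_i+w_{t,i}$, where the $w_{t,i}$ are bounded martingale differences. By the standard Robbins–Monro argument, the averages

$$\bar w_{t+1,i}=(1-\alpha_{t,i})\bar w_{t,i}+\alpha_{t,i}w_{t,i}$$

tend to zero w.p.1. Fix such a sample path, and let $\Omega\subset S$ be the compact set of limit points of $\theta_t$.

Suppose that $\rho=\max_{y\in\Omega}\|y-\theta^*\|>0$. We assume that $\rho$ is attained by a positive deviation in some component. The other case is symmetric, since only the contraction property of $T$ is used.

Let $\bar y=\limsup_t\theta_t$ componentwise, and let $\hat y=\Gamma\bar y$. Monotonicity gives $\hat y\ge y$ for all $y\in\Omega$, so $\hat y\ge\bar y$. Also $\|\hat y-\theta^*\|\le\|\bar y-\theta^*\|\le\rho$. Thus $\max_j(\hat y_j-\theta_j^*)=\rho$.

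Choose $x$ and $x^*$ in the level sets of $\hat y$ and $\theta^*$, as close as possible in every component. Let $r=\max_j(x_j-x^*_j)_+$. Then

$$\hat y\le\Gamma(x^*+r\mathbf 1)\le\theta^*+r\mathbf 1,$$

so $r\ge\rho$. Hence for some $i$ the interval $\hat y_i+N_i(\hat y)$ lies above $\theta_i^*+N_i(\theta^*)$, at distance at least $\rho$. It follows that $\hat y_i=\theta^*_i+\rho$, that $\hat y\notin L_i$, and that $N_i(\theta^*)\subset(-\infty,0]$. By (10), $\hat y_i=\bar y_i$. We claim that

$$\bar y_i=\theta_i^*+\rho,\qquad (T\theta^*)_i\le\theta_i^*,\qquad y_i<\bar y_i\ \text{ for all }y\in\Omega\cap L_i . \tag{11}$$

The first statement has been shown. The second follows from $T\theta^*-\theta^*\in N(\theta^*)$. For the third, suppose $y\in\Omega\cap L_i$ and $y_i=\hat y_i$. For $\epsilon>0$,

$$\Gamma(\hat y-\epsilon e_i)\ge\Gamma(y-\epsilon e_i)=y .$$

By (10), the left side lies in $L_i$. Letting $\epsilon\to0$ gives $\hat y\in L_i$, a contradiction. This proves (11).

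By (11) and compactness, there is a level $q$ with $\theta_i^*+\gamma\rho<q<\bar y_i$ such that, for large $t$, $\theta_t\in L_i$ implies $\theta_{t,i}\le q$. For large $t$ we also have $(T\theta_t)_i\le q$. Then (10) gives

$$\theta_{t+1,i}\le\max\big\{q,\ (1-\alpha_{t,i})\theta_{t,i}+\alpha_{t,i}(q+w_{t,i})\big\}.$$

So $D_t=\theta_{t,i}-q-\bar w_{t,i}$ satisfies $D_{t+1}\le\max\{|\bar w_{t+1,i}|,(1-\alpha_{t,i})D_t\}$. Since $\sum_t\alpha_{t,i}=\infty$, we get $\limsup_tD_t\le0$. This means $\bar y_i\le q$, a contradiction. □

**Theorem 4.5.** *There are a box retraction of $\mathbb R^3$ and a deterministic MDP with one state and three actions for which plain Q-learning, with reciprocal visit counts as rates, fails to converge under a policy that plays every action infinitely often.*

*Proof.* With indices modulo 3, let $y=\Gamma x$ solve

$$y_i=\min(x_i,-y_{i-1}),\qquad i=1,2,3. \tag{12}$$

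Eliminating two unknowns gives $y_i=\kappa_i(-y_i)$, where

$$\kappa_i(a)=\min\big(x_i,\max(-x_{i-1},\min(x_{i-2},a))\big).$$

The map $\kappa_i$ clips its argument to an interval, so the unique solution is $y_i=\kappa_i(0)$. This formula shows that $\Gamma$ is a non-expansion. By (12), $\Gamma y=y$. For fixed $y$, (12) restricts each $x_i$ separately to an interval. Thus $\Gamma$ is a box retraction.

Give every action reward 2. Since $\Gamma(2,2,2)=0$, the fixed point of $\mathcal GT$ is $0$. Start at $(1,-1,-1)$ and play action 3 repeatedly. At a point $(-a,-1,a)$ with $|a|\le1$, the target is at least 2. An update with rate $\alpha$ therefore raises the third component to some $a'\ge a+\alpha$. By (12), the next iterate is $(-a'',-1,a'')$, where $a''=\min(a',1)$.

After finitely many plays the iterate is $(-1,-1,1)$, a cyclic shift of the starting point. Repeat the procedure with action 2, then action 1, and so on. The iterates cycle forever at distance 1 from the fixed point. □

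Under any fixed policy that gives each action positive probability, the same algorithm converges to $0$ by Theorem 4.2. This gap parallels the one between synchronous and chaotic relaxation of linear systems (Chazan & Miranker, 1969).

### 4.5 Adaptive Representations

A box retraction reproduces its input at the points where $N_i(y)=\{0\}$. This set may change with $y$, so the representation may change at every step. In (Szepesvári, 2001) only a bounded number of changes is allowed. We give two kinds of examples on finite spaces.

*Envelopes.* Consider the least nondecreasing majorant for a partial order, the least $L$-Lipschitz majorant for a metric $\varrho$ and $L>0$, and the least concave majorant. Each is monotone and idempotent and commutes with adding constants, so it is a non-expansive retraction.

In each case, the level set of $y$ consists of the $x\le y$ that agree with $y$ at the points generating it. These are, respectively, the $i$ with $y_j<y_i$ for all $j\prec i$, the $i$ with $y_j-L\varrho(i,j)<y_i$ for all $j\ne i$, and the vertices of the upper hull. The level sets are boxes, so Theorems 4.2 and 4.4 apply whether or not $Q^*$ has the imposed shape.

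*Sequential clipping.* Define $y=\Gamma x$ recursively by clipping $x_i$ to an interval $[l_i,m_i]$ whose endpoints are non-expansive functions of $y_1,\dots,y_{i-1}$. By induction $\Gamma$ is a non-expansive retraction. For fixed $y$ the equations constrain each $x_i$ separately, so it is a box retraction.

Such a map need not be monotone, but it too gives convergence under arbitrary exploration. In the proof of Theorem 4.4, take the first $i$ at which the deviation $\rho$ is attained on $\Omega$, say with positive sign. If $y\in\Omega$ and $y_i=\theta^*_i+\rho$, then

$$l_i(y)<l_i(\theta^*)+\rho\le y_i,\qquad m_i(\theta^*)>m_i(y)-\rho\ge\theta_i^* .$$

Hence $y\notin L_i$ and $N_i(\theta^*)\subset(-\infty,0]$. This gives (11), and the rest of that proof does not use monotonicity.

**Proposition 4.6.** *On the points $1,\dots,2^k-1$ there is a sequential clipping operator that reproduces every threshold function $j\mapsto\mathbf 1\{j\ge j_0\}$, and whose outputs are each described by $k$ numbers. An interpolative operator that fits all these functions with error below $1/2$ needs $2^k-1$ basis points.*

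*Proof.* Put $y_0=0$ and $y_{2^k}=1$, and process the dyadic intervals from coarse to fine. If an interval has end values $a$ and $b$, clip the value at its midpoint to the interval between

$$\operatorname{med}(a,1-b,b)\quad\text{and}\quad\operatorname{med}(a,1-a,b),$$

where med is the median. Both lie between $a$ and $b$, so the output is nondecreasing. The two medians coincide unless $a<1/2<b$, which happens for at most one interval per level. Thus at most $k$ values are free.

End values $(0,0)$, $(1,1)$ and $(0,1)$ give the clipping intervals $\{0\}$, $\{1\}$ and $[0,1]$. Hence thresholds are reproduced. Finally, if $j$ is not a basis point of an operator, the thresholds at $j$ and $j+1$ receive the same fit, and one of them has error at least $1/2$. □

The enlarged class admits no common rate of convergence.

**Proposition 4.7.** *For every sequence $\epsilon_t\to0$ there is a monotone box retraction of $\mathbb R^2$ with the following property. In the MDP with one state, two actions and zero rewards, plain Q-learning from $(1,1)$ satisfies $\|Q_t-\hat Q^*\|\ge\epsilon_t$ for all large $t$, whatever the actions and rates.*

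*Proof.* Choose a positive convex sequence $a_t\downarrow0$ with $a_0=1$ and $a_t\ge\epsilon_t$ for large $t$. Let $\psi(a_t)=a_{t+1}$, with linear interpolation in between, $\psi=0$ on $(-\infty,0]$, and $\psi=a_1$ on $[1,\infty)$. Then $\psi$ is nondecreasing and $1$-Lipschitz, and $\psi(a)<a$ for $a>0$.

For $\{i,j\}=\{1,2\}$ put $(\Gamma x)_i=\max(x_i,\psi(x_j))$. This is a monotone non-expansion. It is also the unique solution of the equations $y_i=\max(x_i,\psi(y_j))$, so it is a box retraction, as with (12). Here $\hat Q^*=0$.

Both components of any $y\in S$ are at least $\psi(\|y\|)$. An update leaves one component unchanged, and $\Gamma$ never lowers a component. Hence $\|\theta_{t+1}\|\ge\psi(\|\theta_t\|)$, and so $\|\theta_t\|\ge a_t$. □

### 4.6 Relaxing the Requirement on the Limit

Outside the class of Theorem 4.2(a), two things can go wrong. Consider Monte-Carlo value iteration with one state, two actions and rate $\alpha_t=1/(t+1)$. Let

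$$\Gamma x=\big(x_2+g(x_1-x_2)\big)(1,1),$$

where $g$ is nondecreasing and $1$-Lipschitz with $g(0)=0$. This is a monotone non-expansive retraction. Write $\theta_t=m_t(1,1)$.

First, the limit can be wrong. Take $g(a)=\max(a,0)$ and independent fair rewards $\pm1$. Then $Q^*=\hat Q^*=0$, but the larger reward has mean $1/2$, so $m_t\to1/(2(1-\gamma))$.

Second, there may be no limit. Take rewards 1 and 0, and let $g(a)=a(2+\sin\log\log(1/a))/4$ for small $a>0$. Then

$$m_{t+1}=m_t+\alpha_t\big(g(\alpha_t)/\alpha_t-(1-\gamma)m_t\big).$$

The ratio $g(\alpha_t)/\alpha_t$ changes by $o(1/t)$ per step. So $(1-\gamma)m_t$ tracks it and oscillates between $1/4$ and $3/4$. Oscillations of this kind are known from stochastic games (Vigeral, 2013).

We now rule out the second failure for a broad class of approximators. Call $\mathcal G$ *tame* if all the maps $u\mapsto(\mathcal Eu)(z)$ are definable in one o-minimal expansion of the real field. This covers semialgebraic maps, and formulas built from arithmetic, max, min, exp and log. The fact we need is that a definable function of one variable is monotone on some interval $(0,\epsilon)$ (van den Dries, 1998).

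**Lemma 4.8.** *Let $\xi_t$ be a stationary aperiodic positive Harris chain on a standard Borel space.*

*(i) There are $\delta_m\to0$ such that $\mathbb E|h-\mathbb Eh|\le\delta_mm$ for every measurable $h(\xi_1,\dots,\xi_m)$ that changes by at most 1 when one argument changes.*

*(ii) Let $\eta_k$ be consecutive blocks of a fixed length $m$, and let $h_k$ be uniformly bounded measurable functions. Then the running averages of $h_k(\eta_k)-\mathbb Eh_k(\eta_k)$ tend to zero w.p.1.*

*Proof.* Let $\tau_L(\xi)$ be the total variation distance between the $L$-step law from $\xi$ and the stationary law. Then $\beta_L=\mathbb E\tau_L(\xi_0)\to0$ (Meyn & Tweedie, 1993).

(i) Cut the arguments into pieces of length $L^2$ separated by gaps of length $L$. Freezing the gaps and the remainder at a constant changes $h$ by at most $m/L+L^2+L$. By the coupling lemma of (Berbee, 1979), the pieces can be replaced by independent pieces with the same laws, each differing from the original with probability at most $\beta_L$. This changes $h$ by at most $m\beta_L$ in mean. For independent pieces, the Efron–Stein inequality bounds the variance by $mL^2$. Thus the best constants satisfy $\limsup_m\delta_m\le2/L+2\beta_L$ for every $L$.

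(ii) Subtract from $h_k(\eta_k)$ its conditional mean given the blocks up to $k-L$. Along each residue class modulo $L$, the results are bounded martingale differences, so their averages vanish. The conditional mean differs from the mean by at most a constant times $\tau_L$ evaluated at the last entry of $\eta_{k-L}$. By the ergodic theorem, the averages of these values of $\tau_L$ have upper limit at most $m\beta_L$. Let $L\to\infty$. □

**Theorem 4.9.** *Let $\mathcal G=\mathcal E\mathcal P$ be a tame non-expansion with a fixed point, and let the scheme be driven by a chain as in Lemma 4.8. Suppose the basis points split into groups such that*

* *$(\Gamma u)_i$ depends only on the components in the group of $i$, and*
* *for each group, with positive probability all its weights are positive at once.*

*Then $Q_t$ converges uniformly w.p.1 to a deterministic limit that does not depend on $Q_0$.*

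The group condition holds for Monte-Carlo value iteration. It also holds for multi-state Q-learning when each action is fitted separately and all basis points of the chosen action receive positive weight.

*Proof.* We compare the algorithm with a run that repeats one random block of data forever.

Let $K$ be an invariant ball containing the iterates, and let $C$ bound $\|c\circ f\|$ on $K$. For a block $\eta$ of $m$ samples and $0<\alpha\le1/\max_ic_i$, let $F_\eta^\alpha$ be the composition of the corresponding $m$ steps (2) with rates $\alpha c_i$. On $K$, changing one sample changes $F_\eta^\alpha$ by at most $2C\alpha$.

*Most blocks contract.* For a group $J$ put $\omega_J=\min_{i\in J}c_is_i$, and let $\bar\omega=\frac12\min_J\mathbb E\omega_J>0$. Call $\eta$ *good* if every $\omega_J$ has average at least $\bar\omega$ over $\eta$. The probability of this tends to 1 as $m\to\infty$.

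Two runs that start at distance $\rho$ stay within distance $\rho$. Each step multiplies the excess of their distance on $J$ over $\gamma\rho$ by at most $1-\alpha\omega_J$. So for good $\eta$, the map $F_\eta^\alpha$ has Lipschitz constant at most $\gamma+(1-\gamma)e^{-\alpha m\bar\omega}$.

Let $\Phi_{k,\eta}=F_\eta^{1/(km)}$ for good $\eta$. For other $\eta$, use the map of one fixed good block instead. For $k\ge k_0$, every $\Phi_{k,\eta}$ has Lipschitz constant at most $1-\kappa/k$, where $\kappa=(1-\gamma)\bar\omega/2$ does not depend on $m$.

*A deterministic reference path.* Let $v_{k_0}$ be the centre of $K$, and put $v_{k+1}=\mathbb E\Phi_{k,\eta}(v_k)$, where $\eta$ has the stationary law. Define

$$h_k(\eta)=k\,\|\Phi_{k,\eta}(v_k)-v_{k+1}\|+2C\,\mathbf 1\{\eta\text{ is not good}\}.$$

Then $0\le h_k\le4C$. Lemma 4.8(i), applied to each component of $F_\eta^{1/(km)}(v_k)$, gives $\sup_k\mathbb Eh_k\le\epsilon_m$ for some $\epsilon_m\to0$.

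*Periodic runs converge.* Fix $\eta$, and let $p_{k_0}=v_{k_0}$ and $p_{k+1}=\Phi_{k,\eta}(p_k)$. Here we use the bounded-variation argument for stochastic games, as in (Bolte et al., 2015).

For a good block, the fixed point of $F_\eta^\alpha$ is a bounded definable function of $\alpha$, so its components are monotone near $0$. The fixed points $\pi_k$ of $\Phi_{k,\eta}$ therefore satisfy $\sum_k\|\pi_{k+1}-\pi_k\|<\infty$. Since

$$\|p_{k+1}-\pi_{k+1}\|\le(1-\kappa/k)\|p_k-\pi_k\|+\|\pi_{k+1}-\pi_k\|,$$

the sequence $p_k$ converges for every $\eta$. Let $\bar p_m$ be the mean of its limit.

We also have

$$\|p_{k+1}-v_{k+1}\|\le(1-\kappa/k)\|p_k-v_k\|+h_k(\eta)/k .$$

Taking expectations and using induction gives $\mathbb E\|p_k-v_k\|\le\epsilon_m/\kappa$. By bounded convergence,

$$\limsup_k\|v_k-\bar p_m\|\le\epsilon_m/\kappa . \tag{13}$$

*The actual run.* Fix $0\le j<m$, let $\eta_k$ be the block starting at time $km+j$, and put $D_k=\|u_{km+j}-v_k\|$. Within that block the rates are $c_i/(km)+o(1/k)$. Also, $F_{\eta_k}^{1/(km)}$ and $\Phi_{k,\eta_k}$ agree on good blocks and differ by at most $2C/k$ otherwise. Hence

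$$D_{k+1}\le(1-\kappa/k)D_k+\big(h_k(\eta_k)+o(1)\big)/k .$$

By Lemma 4.8(ii), $A_k=k^{-1}\sum_{k_0\le l<k}\big(h_l(\eta_l)-\mathbb Eh_l\big)$ tends to zero w.p.1. Subtracting it gives

$$D_{k+1}-A_{k+1}\le(1-\kappa/k)(D_k-A_k)+\big(\epsilon_m+o(1)\big)/k,$$

so $\limsup_kD_k\le\epsilon_m/\kappa$.

This holds for every $j$. With (13), we get $\limsup_t\|u_t-\bar p_m\|\le2\epsilon_m/\kappa$ w.p.1 for all large $m$. Thus $\bar p_m$ is a Cauchy sequence and $u_t$ converges to its limit. The $\bar p_m$ are deterministic and do not depend on $Q_0$. Applying $\mathcal E$ finishes the proof. □

## 5. Conclusion

For algorithm (1) with a fixed non-expansion and the schemes of Section 2.3, interpolation can be weakened to a condition on level sets, and no further if the limit is to remain $\hat Q^*$. The fit must be idempotent, with convex level sets to handle all balanced schemes and with box-shaped level sets to handle all schemes. Under the assumptions of Theorem 4.9, the existence of a limit needs neither condition.

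Three questions remain open. (i) For non-monotone fits we have no exact condition under arbitrary exploration. By Theorem 4.5 it is strictly stronger than the box condition. (ii) Our counterexamples for Theorem 4.2(a) use correlated samples at different basis points. We do not know whether convexity is already forced by plain Q-learning with count-based rates. (iii) We do not know whether Theorem 4.9 holds without the group condition if the limit is allowed to be random and to depend on $Q_0$.
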